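# How tight can calibrated sensitivity bounds be? Computational limits with independent binary covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider bounding a potential-outcome mean under the marginal sensitivity model. The relaxed bounds of Tan (2022) are valid for any fitted quantile function. They are also calibrated: fitting that function has no first-order effect, even under misspecification. We study how much tighter a bound with these two properties can be, with $d$ independent uniform binary covariates, a known constant propensity score and a bounded outcome.

Suppose that the outcome depends on a fixed number of covariates, with conditional densities or probabilities bounded above and away from zero. Tan's bound with interactions up to order $k$ then has statistical query cost $O(d^k\log d)$ at fixed accuracy. For most choices of the relevant covariates, every calibrated bound of cost $o(d^{k+1})$ retains, up to its accuracy, a fixed fraction of the excess of Tan's bound over the sharp bound. The fraction is one if the fitted quantile has small conditional coverage error. The same conclusion holds for convex programs with $o((d/\log d)^{k+1})$ parameters. These limits apply even where the sharp bound is easy to compute without calibration.

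For logistic outcomes with slopes bounded in $L_1$ norm, the optimal worst-case error at cost $d^\kappa$, $1\le\kappa\le\sqrt d/6$, has order $\kappa^{-3/2}$. At the sample level, we give an example where improving on Tan's estimator while keeping its uniform asymptotic expansion is at least as hard as detecting sparse noisy parities.

## 1 Introduction

A sensitivity analysis reports the treatment effects that are compatible with a given amount of unmeasured confounding. Under the marginal sensitivity model (Tan 2006), the sharp bounds depend on a conditional quantile of the outcome (Dorn & Guo 2023). Substituting any other covariate function gives a wider bound that is still valid (Dorn et al. 2021).

Tan (2022) chose this function by weighted linear quantile regression on pre-specified regressors. With a correct propensity score model, his method has two properties.

(i) *Validity.* The population bound is conservative, whatever the outcome distribution.

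(ii) *Calibration.* The bound is stationary in the fitted quantile function. Under sparsity and regularity conditions, Wald intervals for a fixed population bound can therefore ignore the first-stage fit, even if the quantile model is wrong.

The bound is sharp only when the linear quantile model holds. For binary outcomes, Tan (2022, Section 5.2) noted that this is hard to arrange, but kept the linear model because it gives a convex problem. One might hope to do better with a nonlinear link, another loss, or interactions selected from the data. We ask how much can be gained while keeping (i) and (ii). Throughout, the covariates are independent uniform signs, the propensity score is $1/2$, and the outcome is bounded.

First, we show that little or nothing can be gained at comparable computational cost. Let the outcome depend on $s$ of the $d$ covariates, with conditional distributions that share some mass in both tails (Assumption 1). For most choices of those covariates, a calibrated bound with statistical query cost well below $(d/s)^{k+1}$ keeps, up to its accuracy, a fraction $\vartheta>0$ of the excess of Tan's order-$k$ bound (Theorem 1). If the fitted quantile has small conditional coverage error, then $\vartheta=1$, so Tan's bound is asymptotically optimal with no loss of constants. Theorem 2 gives the same conclusion, for fixed $s$, when cost is replaced by the dimension of a convex program.

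Second, we give a sample-level result for arbitrary algorithms (Theorem 3). In an explicit example, marginal screening finds the relevant covariates and hence the sharp bound. Yet an estimator that keeps Tan's uniform expansion and improves on his main-effect bound by a constant can be used to detect sparse noisy parities.

Third, we study binary outcomes. A hinge loss can improve on the check loss by an unbounded factor, and it attains the fraction $\vartheta$ in an example (Proposition 3). Over logistic models with slopes bounded in $L_1$ norm, however, linear quantile regression has the optimal worst-case rate. This rate is $\kappa^{-3/2}$ at cost $d^\kappa$, for $1\le\kappa\le\sqrt d/6$ (Theorem 4).

The results concern (i) and (ii) together. They do not restrict cross-fitted intervals around a random conservative target (Dorn et al. 2021; Ji et al. 2023), or intervals that account for the first-stage fit.

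**Related works.** Tan (2022, Corollary 2) showed that weighted quantile regression gives the best bound among quantile functions in the span of given regressors. Ishikawa et al. (2023) developed related convex relaxations using kernel features. We allow the regressors, the loss and the fitting algorithm all to vary.

In learning theory, polynomial $L_1$ regression (Kalai et al. 2008) is essentially optimal among statistical query algorithms for agnostic classification (Dachman-Soled et al. 2015; Diakonikolas et al. 2021). These are the closest results to ours, and we borrow their use of a dual solution to build a hard distribution. Their lower bounds concern performance at that hard distribution. Ours concern a prescribed distribution, which may follow an easily fitted parametric model. The new steps are an inequality implied by calibration and a decomposition that places a hard distribution inside the prescribed one.

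The query model is due to Kearns (1998), and Lemma S3 is a standard argument going back to Blum et al. (1994). Theorem 2 is in the spirit of lower bounds for linear and convex relaxations (Chan et al. 2016; Feldman et al. 2017) and for approximation by subspaces (Klivans & Sherstov 2010; Malykhin 2024). A different optimality property of the hinge loss was shown by Ben-David et al. (2012). Theorem 4 uses the correlation between majority and parity, as in Kalai et al. (2008), and a split into large and small coefficients, as in Diakonikolas et al. (2010).

## 2 Setup and sensitivity model

Let $T\in\{0,1\}$ be a treatment and $X$ a covariate vector. The outcome $Y$ equals the potential outcome $Y^1$ when $T=1$. It takes values in $\mathcal Y$, which is either $[0,1]$ or $\{0,1\}$. For a fixed $\Lambda>1$, the marginal sensitivity model requires
$$\Lambda^{-1}\le \frac{\mathrm d\Pr(Y^1\mid T=0,X)}{\mathrm d\Pr(Y^1\mid T=1,X)}\le\Lambda .$$
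We discuss upper bounds on $\mu^1=E(Y^1)$. Lower bounds follow on replacing $Y$ by $1-Y$.

Assume that $X$ is uniform on $\{-1,1\}^d$ with $d\ge2$, and that $\Pr(T=1\mid X)=1/2$. The only unknown part of the observed distribution is then that of $Y$ given $X$ and $T=1$. A *law* $P$ means a distribution of $(X,Y)$ given $T=1$, with $X$ uniform. It is *$s$-sparse* if the conditional distribution of $Y$ depends on at most $s$ covariates.

Put $\tau=\Lambda/(\Lambda+1)$, $\bar\Lambda=(\Lambda-\Lambda^{-1})/2$ and $\rho(y,u)=\tau(y-u)_++(1-\tau)(u-y)_+$. Let $\chi_A(x)=\prod_{j\in A}x_j$, and let $\mathcal H_k$ be the span of $\{\chi_A:|A|\le k\}$. Define
$$D(P)=\min_q E_P\rho(Y,q(X)),\qquad L_k(P)=\min_{q\in\mathcal H_k}E_P\rho(Y,q(X)).$$
By Propositions 1 and 2 of Tan (2022), the sharp upper bound is $E_PY+\bar\Lambda D(P)$. His relaxed bound with interactions up to order $k$ is $E_PY+\bar\Lambda L_k(P)$. His empirical study uses main effects and two-way interactions.

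To allow other constructions, call a bounded measurable function $\psi(x,y)$ a *valid loss* if
$$\int\psi(x,y)\,\nu(\mathrm dy)\ge\min_u\int\rho(y,u)\,\nu(\mathrm dy)\tag{1}$$
for every $x$ and every distribution $\nu$ on $\mathcal Y$. Valid losses are nonnegative, and $\rho(y,q(x))$ is valid for every $q$. For any covariate function $\eta$, the augmented estimating function
$$\varphi=2TY+2\bar\Lambda T\psi(X,Y)-(2T-1)\eta(X)\tag{2}$$
has mean $E_PY+\bar\Lambda E_P\psi$, which is at least the sharp bound.

## 3 Population sensitivity analysis

### 3.1 Calibrated bounds

A *bound* is a rule assigning a valid loss $\psi_P$ to each law $P$. Its value is $V(P)=E_P\psi_P$, and its *excess* is $V(P)-D(P)\ge0$. We call the bound *calibrated* if, along every segment $P_t=(1-t)P_0+tP_1$ of laws,
$$\liminf_{\Delta\downarrow0}\ \inf_{0\le t\le1-\Delta}\ \Delta^{-1}E_{P_t}\big(\psi_{P_{t+\Delta}}-\psi_{P_t}\big)\ge0.\tag{3}$$
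Thus fitting the loss at a nearby law does not lower the bound to first order.

Condition (3) holds whenever $\psi_P$ minimizes $E_P\psi$ over a fixed family of valid losses, convex or not. It also holds for solutions of Tan's calibration equation. Specifically, let $\psi_P=\psi_{\beta(P)}$, where $E_P\psi_\beta$ is continuously differentiable in $\beta\in\mathbb R^m$ with zero gradient at $\beta(P)$. If $\beta(P_t)$ is Lipschitz in $t$, then (3) follows from the mean value theorem. No minimization is required in this case.

**Proposition 1.** *Let $V$ be calibrated. If $P=cP^{\mathrm h}+(1-c)P^{\mathrm r}$ for laws $P^{\mathrm h},P^{\mathrm r}$ and $0<c<1$, then*
$$V(P)\ge cV(P^{\mathrm h})+(1-c)D(P^{\mathrm r}).\tag{4}$$

We will take $P^{\mathrm h}$ to be a hard law, under which the relevant covariates are hidden. The remainder $P^{\mathrm r}$ may reveal these covariates. Inequality (4) limits how much a calibrated bound can profit from that information.

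### 3.2 Lower bounds

A *statistical query algorithm* adaptively chooses functions $f(x,y)\in[-1,1]$ and tolerances $t>0$. For each choice it receives a number within $t$ of $E_Pf$. It has *cost* $M$ if $\sum t^{-2}\le M$ in every run. Up to logarithmic factors, this counts the function evaluations needed to answer the queries by sample averages.

The algorithm may be randomized. It *computes $V$ with accuracy $\epsilon$* if, for every law and every admissible way of answering, its output is within $\epsilon$ of $V(P)$ with probability at least $2/3$.

Let $L_{k,B}$ be defined as $L_k$, but with the coefficients of $q$ restricted to $L_1$ norm at most $B$. This is the constrained form of the Lasso. Write $m_k=\dim\mathcal H_k\le2d^k$.

**Proposition 2.** *For $B\ge1$ and $0<\epsilon\le1$, the bound $L_{k,B}$ is calibrated. It can be computed with accuracy $\epsilon$ at cost $Cm_k\log(2m_k)(B/\epsilon)^4$, where $C$ is an absolute constant. If $B\ge2^s/(1-\tau)$, then $L_{k,B}=L_k$ at every $s$-sparse law.*

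Fix $1\le k<s\le d$ and a family $K(\cdot\mid z)$ of outcome distributions indexed by $z\in\{-1,1\}^s$. For a set $S$ of $s$ covariates, let $P_S$ be the law with conditional distribution $K(\cdot\mid X_S)$. The values $D(P_S)$ and $L_k(P_S)$ do not depend on $S$ or $d$, and we denote them by $D$ and $L_k$.

**Assumption 1.** *There are $c>0$, $0\le a<b\le1$, and distributions $\nu_0$ on $[0,a]$ and $\nu_1$ on $[b,1]$ such that, for every $z$,*

*(i) $K(\cdot\mid z)\ge c(\nu_0+\nu_1)$;*

*(ii) $K(Y<a\mid z)\le(1-c)\tau$ and $K(Y>b\mid z)\le(1-c)(1-\tau)$.*

Necessarily $c\le1/2$. For binary outcomes, the assumption holds with $a=0$ and $b=1$ if all success probabilities lie in $[c,1-c]$. For densities on $[0,1]$ with values in $[c_0,C_0]$, $c_0>0$, it holds with uniform $\nu_0,\nu_1$, $a=1-b=(1-\tau)/(2C_0)$ and $c=c_0a$.

Let $Z$ be uniform on $\{-1,1\}^s$, and let $\bar q(z)$ be an order-$k$ quantile fit attaining $L_k$. The subgradient condition for $\bar q$ provides a function $g$ such that
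$$K(Y>\bar q(z)\mid z)\le1-\tau+g(z)\le K(Y\ge\bar q(z)\mid z),\qquad E\{g(Z)\chi_A(Z)\}=0\ \ (|A|\le k).\tag{5}$$
For a continuous outcome, $g(z)$ is the error in the conditional probability of exceeding the fitted quantile. Define
$$\vartheta=\max\{\theta\in(0,1]:\ c(\tau-1)\le\theta g(z)\le c\tau\text{ for all }z\}.$$
Because $\tau-1\le g\le\tau$, we always have $\vartheta\ge c$.

**Theorem 1.** *Suppose that Assumption 1 holds. Let $V$ be a calibrated bound computed with accuracy $\epsilon$ at cost $M$. Then, for all but a fraction $12M(s/d)^{k+1}$ of the sets $S$,*
$$V(P_S)-D\ \ge\ \vartheta\,(L_k-D)-\epsilon.\tag{6}$$

**Corollary 1.** *Fix $k$ and a family $K$ satisfying Assumption 1, and let $d\to\infty$. Let $V$ be calibrated and computed with accuracy $o(1)$ at cost $o(d^{k+1})$.*

*(i) If $\max_SV(P_S)\to D$, then $K$ has a $\tau$-quantile function with no interactions of order above $k$.*

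*(ii) If $|g|\le c(1-\tau)$, then $V(P_S)\ge L_k-o(1)$ for all but a vanishing fraction of the sets $S$. For densities bounded by $C_0$, this condition holds whenever $L_k-D\le c^2(1-\tau)^2/(2^{s+1}C_0)$.*

We make three remarks. First, in this range of cost, Corollary 1(i) says that a calibrated bound can be sharp only where Tan's bound already is. Part (ii) and Proposition 2 identify the best attainable value exactly under moderate misspecification.

Second, nothing is assumed about the difficulty of learning $P_S$. All relevant covariates may have nonzero main effects. Selecting interactions from those main effects is then easy, but within this budget it cannot be turned into a calibrated bound that beats (6).

Third, the proof uses calibration and computability only at $s$-sparse laws. Some exceptional sets $S$ must be allowed, since a bound can be tailored to one set.

The next result makes no assumption about how the bound is computed.

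**Theorem 2.** *Fix $k$ and a family $K$ satisfying Assumption 1, and let $d\to\infty$. Let $V(P)=\inf_{\beta\in\Theta}E_P\psi_\beta$, where $\Theta\subset\mathbb R^m$ is nonempty and convex, each $\psi_\beta$ is a valid loss, and $\psi_\beta(x,y)$ is convex in $\beta$. If $m=o((d/\log d)^{k+1})$, then for every fixed $\epsilon>0$, inequality (6) holds for all but a vanishing fraction of the sets $S$.*

Theorem 2 covers linear quantile regression on any $m$ pre-specified regressors, with no condition on their magnitudes. When $\vartheta=1$, no such choice improves asymptotically, for most $S$, on the ordinary interactions up to order $k$.

## 4 Sample sensitivity analysis

We now replace (3) by the asymptotic expansion that it is meant to deliver. Let $\hat\mu$ be computed from $n$ independent copies of $(TY,T,X)$, with $s\ge2$ fixed and $d=d_n\ge s$. Write $\tilde E$ for the sample average.

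For $\omega>0$, let $\mathcal R(\omega)$ consist of the $s$-sparse laws on $\mathcal Y=[0,1]$ with the following property. For every $x$, the conditional density is at least $\omega$ within distance $\omega$ of the main-effect quantile fit.

We say that $\hat\mu$ has a *simple expansion* if each $P\in\bigcup_\omega\mathcal R(\omega)$ has an estimating function $\varphi_P$ of the form (2), with a valid loss $\psi_P$, such that
$$\hat\mu=\tilde E\varphi_P+o_p(n^{-1/2}),\qquad E_P\varphi_P^2=O(1),\tag{7}$$
uniformly over $\mathcal R(\omega)$ for each fixed $\omega$. The functions $\varphi_P$ may depend on $n$. As before, put $V(P)=E_P\psi_P$.

Tan's regularized calibrated estimator with main effects has this property when $\log d=o(\sqrt n)$, by his Theorem S4. On $\mathcal R(\omega)$ the regressors are bounded and orthogonal, the target coefficients are sparse, and the density bound gives his margin condition. For that estimator $V=L_1$.

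Put $\zeta=(1-\tau)/2$. Let $Q(\omega,r)$ be the distribution that is uniform within each of
$$[0,\tau-\zeta),\qquad[\tau-\zeta,\tau+\zeta],\qquad(\tau+\zeta,1],$$
with respective masses $\tau-\omega\zeta-r$, $2\omega\zeta$ and $1-\tau-\omega\zeta+r$. When $r$ is a covariate function, we use the same symbol for the resulting law. With $\bar x_S=s^{-1}\sum_{j\in S}x_j$, consider
$$P_S=Q\big(1,\gamma(\bar x_S+\chi_S)\big),\qquad\gamma=\zeta^2/4.\tag{8}$$

The true quantile is $\tau+\gamma(\bar x_S+\chi_S)$, and $L_1=D+\gamma^2/2$. Moreover, $E(X_jY)$ is at least $\gamma/(2s)$ for $j\in S$ and is zero otherwise. Screening followed by cellwise quantiles therefore estimates the sharp bound consistently in time $O(nd)$, if $\log d=o(n)$.

In the *sparse noisy parity problem*, one observes $n$ copies of $(X,W)$ with $X$ uniform and $W\in\{-1,1\}$. The task is to test $E(W\mid X)=0$ against $E(W\mid X)=\chi_S(X)/2$ for an unknown set $S$ of size $s$.

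**Theorem 3.** *Suppose that $\hat\mu$ has a simple expansion. Suppose also that, for some $\delta>0$, the laws (8) satisfy $V(P_S)\le L_1-\delta$ for all $S$ and all large $n$. Then the sparse noisy parity problem has a test whose error probabilities tend to zero uniformly in $S$. The test uses $O(n)$ random draws and one evaluation of $\hat\mu$.*

The parity problem is conjectured to require time $d^{\Omega(s)}$; see Valiant (2015) for algorithms. Under that conjecture, no fixed polynomial running time allows such an improvement for every $s$. The theorem itself is an unconditional reduction.

## 5 Further development

Throughout this section the outcome is binary, and $\operatorname{expit}(u)=1/(1+\mathrm e^{-u})$.

### 5.1 An improvement attaining the lower bound

When $\vartheta<1$, Theorem 1 leaves room for improvement. Consider the hinge loss
$$\rho^{\mathrm H}(1,u)=\tau(1-u)_+,\qquad\rho^{\mathrm H}(0,u)=(1-\tau)u_+.$$
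It is at most $\rho(y,u)$, and at least the check loss with $u$ truncated to $[0,1]$. Hence it gives valid losses and never widens the bound for a given set of quantile functions. Let $H$ be defined as $L_{1,2}$, with $\rho^{\mathrm H}$ in place of $\rho$.

**Proposition 3.** *The bound $H$ is calibrated and can be computed with accuracy $\epsilon\le1$ at cost $O(\epsilon^{-4}d\log d)$. Let $k=1$, $s=2$ and $K(1\mid z)=\operatorname{expit}\{\sigma(1+z_1+z_2)\}$, where $\operatorname{expit}(-\sigma)\le(1-\tau)/2$.*

*(i) $L_1=L_0$, so linear quantile regression gains nothing from the covariates.*

*(ii) With $c=\operatorname{expit}(-3\sigma)$ and a suitable $g$ in (5),*
$$H(P_S)-D\le\vartheta(L_1-D)=c(1-\tau)/4.$$

*(iii) As $\sigma\to\infty$, $L_1/D\to\infty$ and $H(P_S)/D\to1$.*

Thus the factor $\vartheta$ in Theorems 1 and 2 cannot be increased in general. We do not determine the optimal value for every $K$ with $\vartheta<1$.

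### 5.2 Logistic outcome models

Let $\mathcal L_\sigma$ consist of the laws with success probability $p(x)=\operatorname{expit}(\alpha_0+\alpha^{\mathrm T}x)$, where $\alpha_0\in\mathbb R$ and $\|\alpha\|_1\le\sigma$. No sparsity is imposed. Define
$$\mathcal E(\kappa,d)=\inf\Big[\epsilon+\sup_{P\in\mathcal L_\sigma}\{V(P)-D(P)\}\Big].$$
The infimum is over calibrated bounds $V$ and accuracies $\epsilon$ with which they can be computed at cost $d^\kappa$.

**Theorem 4.** *For $\sigma>0$, there are positive constants $C_1,C_2$, depending only on $(\sigma,\Lambda)$, such that*
$$C_1\kappa^{-3/2}\le\mathcal E(\kappa,d)\le C_2\kappa^{-3/2}\qquad\text{for }1\le\kappa\le\sqrt d/6.$$
*For $\kappa$ above an absolute constant, the upper bound is achieved by $L_{k,B}$ with $k$ of order $\kappa$ and $B=2\sqrt{m_k}$.*

Within this range, a calibrated bound with error $\delta$ costs $d^{\Theta(\delta^{-2/3})}$. In comparison, one can fit an $L_1$-constrained logistic regression $\hat p$ and use the quantile $1\{\hat p>1-\tau\}$, as in Dorn et al. (2021). Its excess is at most $E|\hat p-p|$. For bounded intercepts, the algorithm of Proposition 2 and Pinsker's inequality make this at most $\delta$ at a cost polynomial in $d$ and $1/\delta$. The larger cost is therefore due to requiring calibration under misspecification.

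# Supplementary Material

## I Technical details

For a covariate function $u$, write $\hat u(A)=E(u\chi_A)$ and $\|u\|_p=(E|u|^p)^{1/p}$. Let $E_S$ denote the average over sets $S$ of size $s$. A given set $A$ is contained in at most a fraction $(s/d)^{|A|}$ of them. The letter $C$ denotes absolute constants.

### I.1 Proof of Proposition 1

**Lemma S1.** *Let $P_t=(1-t)P^{\mathrm h}+tP^{\mathrm r}$ and $0=t_0<\dots<t_J=1-c$. For any valid losses $\psi_0,\dots,\psi_J$, put $V_j=E_{P_{t_j}}\psi_j$ and $e_j=E_{P_{t_{j-1}}}(\psi_j-\psi_{j-1})$. Then*
$$V_J\ge cV_0+(1-c)D(P^{\mathrm r})-\sum_{j=1}^J(-e_j)_+.$$

**Proof.** We have the identity of measures
$$\frac{P_{t_j}}{1-t_j}=\frac{P_{t_{j-1}}}{1-t_{j-1}}+\Big(\frac1{1-t_j}-\frac1{1-t_{j-1}}\Big)P^{\mathrm r}.$$
Integrate $\psi_j$ and use $E_{P^{\mathrm r}}\psi_j\ge D(P^{\mathrm r})$ to obtain
$$\frac{V_j}{1-t_j}\ge\frac{V_{j-1}+e_j}{1-t_{j-1}}+\Big(\frac1{1-t_j}-\frac1{1-t_{j-1}}\Big)D(P^{\mathrm r}).$$
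Sum over $j$, multiply by $c$, and note that $c\le1-t_{j-1}$. $\square$

For Proposition 1, take equally spaced $t_j$ and $\psi_j=\psi_{P_{t_j}}$. Condition (3) gives $\max_j(-e_j)_+=o(1/J)$. Letting $J\to\infty$ proves (4).

### I.2 Proof of Proposition 2

The bound is an attained minimum over valid losses, so it is calibrated. Let $h$ be the vector of monomials spanning $\mathcal H_k$. A subgradient of $E_P\rho(Y,h^{\mathrm T}\beta)$ is $E_P[h\{1(Y\le h^{\mathrm T}\beta)-\tau\}]$. Its coordinates can be obtained from $m_k$ queries of tolerance $\epsilon/(8B)$.

Run exponential weights on the $2m_k$ vertices of the $L_1$ ball for $N=\lceil128(B/\epsilon)^2\log(2m_k)\rceil$ steps. At the iterate $\beta_i$, use the linear loss given by the vector $v_i$ of answers. The vertex losses lie in $[-2B,2B]$. The regret bound of Cesa-Bianchi & Lugosi (2006, Theorem 2.2) gives, for every $\beta$ in the ball,
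$$\frac1N\sum_iv_i^{\mathrm T}(\beta_i-\beta)\le4B\sqrt{\frac{\log(2m_k)}{2N}}\le\frac\epsilon4.$$
Replacing $v_i$ by the true subgradient changes each summand by at most $\epsilon/4$. By convexity, the average iterate has risk within $\epsilon/2$ of the minimum. One more query, of its loss divided by $2B$ and with tolerance $\epsilon/(4B)$, gives accuracy $\epsilon$. The stated cost follows.

Now let $P$ depend only on $X_S$. Replacing $q\in\mathcal H_k$ by $E(q\mid X_S)\in\mathcal H_k$ does not increase the risk, by Jensen's inequality. So some minimizer $\bar q$ has at most $2^s$ nonzero coefficients. Comparison with $q=0$ gives $(1-\tau)E|Y-\bar q|\le\tau$. Each coefficient is therefore at most $E|\bar q|\le1/(1-\tau)$ in absolute value, which proves the last claim.

### I.3 Proofs of Theorem 1 and Corollary 1

Call a function $G$ on $\{-1,1\}^s$ *admissible* if $c(\tau-1)\le G\le c\tau$ and $\hat G(A)=0$ for $|A|\le k$. Let $P^0$ and $P^{\mathrm h}_S$ be the laws with conditional outcome distributions
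$$\tau\nu_0+(1-\tau)\nu_1\qquad\text{and}\qquad\{\tau-G(x_S)/c\}\nu_0+\{1-\tau+G(x_S)/c\}\nu_1.$$
Write $R_z(u)=\int\rho(y,u)K(\mathrm dy\mid z)$ and
$$\Phi(G)=E\min_{a\le u\le b}\{R_Z(u)+G(Z)u\}.$$

**Lemma S2.** *Suppose that Assumption 1 holds and $G$ is admissible. Then $P^{\mathrm r}_S=(P_S-cP^{\mathrm h}_S)/(1-c)$ is a law, and*
$$cD(P^0)+(1-c)D(P^{\mathrm r}_S)=\Phi(G).$$
*For $0<\theta\le\vartheta$, the function $\theta g$ is admissible and $\Phi(\theta g)\ge D+\theta(L_k-D)$.*

**Proof.** Both mixture weights in $P^{\mathrm h}_S$ lie in $[0,1]$. Hence Assumption 1(i) shows that $P^{\mathrm r}_S$ is a law.

Since $P^{\mathrm r}_S\le P_S/(1-c)$, Assumption 1(ii) gives $P^{\mathrm r}_S(Y<a\mid x)\le\tau$ and $P^{\mathrm r}_S(Y>b\mid x)\le1-\tau$. Thus $D(P^{\mathrm r}_S)$ is attained by a function with values in $[a,b]$.

Let $y_0,y_1$ be the means of $\nu_0,\nu_1$. For $u\in[a,b]$, direct calculation gives
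$$E_{P^{\mathrm h}_S}\{\rho(Y,u)\mid x\}=\tau(1-\tau)(y_1-y_0)+c^{-1}G(x_S)\{(1-\tau)y_0+\tau y_1-u\}.$$
The first term is $D(P^0)$, because every such $u$ is a $\tau$-quantile under $P^0$. As $EG=0$, every $q$ with values in $[a,b]$ satisfies
$$cD(P^0)+(1-c)E_{P^{\mathrm r}_S}\rho(Y,q)=E_{P_S}\rho(Y,q)+E\{G(X_S)q(X)\}.$$
Minimizing over these $q$ proves the identity.

Admissibility of $\theta g$ follows from (5) and the definition of $\vartheta$. By (5), $-g(z)$ is a subgradient of $R_z$ at $\bar q(z)$, and $E(g\bar q)=0$. Hence $E\{R_Z(q)+gq\}\ge L_k$ for every $q$. Also $ER_Z(q)\ge D$. Combining these inequalities with weights $\theta$ and $1-\theta$ completes the proof. $\square$

**Lemma S3.** *Let $G$ be admissible, and let a bound $V$ be computed with accuracy $\epsilon$ at cost $M$. Then $V(P^{\mathrm h}_S)\ge D(P^0)-2\epsilon$ for all but a fraction $12M(s/d)^{k+1}$ of the sets $S$.*

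**Proof.** For a query $f$, put $u(x)=\int f(x,y)(\nu_1-\nu_0)(\mathrm dy)$, so that $|u|\le2$. The difference of the expectations of $f$ under $P^{\mathrm h}_S$ and $P^0$ is $E\{G(X_S)u(X)\}/c$. Since $|G|\le c$, the Cauchy–Schwarz inequality and Parseval's identity give
$$E_S\big(E_{P^{\mathrm h}_S}f-E_{P^0}f\big)^2\le E_S\sum_{A\subset S,\,|A|>k}\hat u(A)^2\le4(s/d)^{k+1}.$$

Fix the random seed and run the algorithm with exact answers under $P^0$. Under $P^{\mathrm h}_S$, answer $E_{P^0}f$ whenever the tolerance permits, and answer exactly otherwise. By Markov's inequality and a union bound over the queries of the first run, the two runs differ for at most a fraction $4M(s/d)^{k+1}$ of the sets $S$.

If $V(P^{\mathrm h}_S)<V(P^0)-2\epsilon$, no output is accurate for both laws. The runs must then differ with probability at least $1/3$ over the seed. Averaging over seeds bounds the fraction of such sets by $12M(s/d)^{k+1}$. Finally, $V(P^0)\ge D(P^0)$. $\square$

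For calibrated $V$, combine Proposition 1 with the two lemmas and use $2c\le1$. For every admissible $G$, this gives
$$V(P_S)\ge\Phi(G)-\epsilon\quad\text{for all but a fraction }12M(s/d)^{k+1}\text{ of the sets }S.\tag{S1}$$
Taking $G=\vartheta g$ proves Theorem 1.

In Corollary 1(i), inequality (6) forces $L_k=D$, so $\bar q(z)$ minimizes $R_z$ for every $z$. In (ii), the condition on $g$ gives $\vartheta=1$. If the densities are at most $C_0$, then $R_z'$ is $C_0$-Lipschitz. Therefore
$$g(z)^2\le2C_0\{R_z(\bar q(z))-\min R_z\}\le2^{s+1}C_0(L_k-D),$$
which proves the last claim.

### I.4 Proof of Theorem 2

**Lemma S4.** *Let $\mathcal F$ be a linear space of covariate functions of dimension at most $N$. Put $\ell=\log(Nd)$ and suppose that $1\le\ell\le d/s$. There are a set $\Omega$ with $\Pr(X\notin\Omega)\le1/d$ and numbers $\xi_S\ge0$ with $E_S\xi_S^2\le\mathrm e^2N(s\ell/d)^{k+1}$ such that*
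$$\sum_{A\subset S,\,|A|>k}\widehat{r1_\Omega}(A)^2\le\xi_S^2\|r\|_1^2\qquad\text{for all }r\in\mathcal F\text{ and all }S.$$

**Proof.** By Auerbach's lemma, $\mathcal F$ has a basis $(b_i)$ with $\|b_i\|_1=1$ in which every coefficient of $r$ is at most $\|r\|_1$ in absolute value. Let $\Omega=\{\sum_i|b_i|\le Nd\}$. Markov's inequality gives $\Pr(X\notin\Omega)\le1/d$. If $\|r\|_1=1$ and $u=r1_\Omega$, then $|u|\le\mathrm e^\ell$. Hence $E|u|^{1+1/\ell}\le\mathrm e$.

Let $\mathcal N$ be the operator that multiplies $\chi_A$ by $\ell^{-|A|/2}$. The hypercontractive inequality (O'Donnell 2014, Chapter 9) states that $\|\mathcal Nu\|_2\le\|u\|_{1+1/\ell}$. Thus $\|\mathcal Nu\|_2\le\mathrm e$.

Take an orthonormal basis $(\phi_i)$ of $\{\mathcal N(r1_\Omega):r\in\mathcal F\}$. By the Cauchy–Schwarz inequality, $\hat u(A)^2\le\mathrm e^2\ell^{|A|}\sum_i\hat\phi_i(A)^2$. We may therefore set
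$$\xi_S^2=\mathrm e^2\sum_i\sum_{A\subset S,\,|A|>k}\ell^{|A|}\hat\phi_i(A)^2.$$
Averaging over $S$ and using $s\ell/d\le1$ gives the stated bound. $\square$

Fix $0<\delta<1$ and use $G=(1-\delta)\vartheta g$ in Section I.3. Put $D_0=D(P^0)\le1$ and $f_i(\beta,x)=\int\psi_\beta(x,y)\nu_i(\mathrm dy)$ for $i=0,1$. These functions are nonnegative and convex in $\beta$. By (1), $\tau f_0+(1-\tau)f_1\ge D_0$, that is,
$$(f_0-D_0)/(1-\tau)\ge(D_0-f_1)/\tau.$$

If a finite convex function dominates a finite concave function on a convex subset of $\mathbb R^m$, then an affine function lies between them (Rockafellar 1970, Theorem 31.1). Applying this for each $x$ gives $r_\beta(x)$, affine in $\beta$, with
$$f_0\ge D_0+(1-\tau)r_\beta,\qquad f_1\ge D_0-\tau r_\beta.$$
The functions $r_\beta$ lie in a space of dimension at most $m+1$. The two inequalities imply
$$E_{P^{\mathrm h}_S}(\psi_\beta\mid x)\ge D_0-G(x_S)r_\beta(x)/c,\qquad|r_\beta|\le(f_0+f_1)/(1-\tau).\tag{S2}$$

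Both mixture weights in $P^{\mathrm h}_S$ are at least $\delta(1-\tau)$. Thus any $\beta$ with $E_{P^{\mathrm h}_S}\psi_\beta\le D_0$ has $\|r_\beta\|_1\le\delta^{-1}(1-\tau)^{-2}$. For large $d$, apply Lemma S4 with $N=m+1$. Using (S2) on $\Omega$ and nonnegativity outside $\Omega$, we obtain
$$V(P^{\mathrm h}_S)\ge D_0-\frac1d-\frac{\xi_S}{\delta(1-\tau)^2}.$$
The condition on $m$ gives $E_S\xi_S^2\to0$.

Inequality (4) holds for any infimum over valid losses, by linearity of expectation. Lemma S2 now gives
$$V(P_S)-D\ge(1-\delta)\vartheta(L_k-D)-o(1)$$
outside a vanishing fraction of the sets $S$. Taking $\delta<\epsilon/2$ completes the proof.

### I.5 Proof of Theorem 3

*The path of laws.* The distribution $Q(\omega,r)$ is affine in $(\omega,r)$. On the middle interval, its distribution function is $\tau-r+\omega(u-\tau)$. Hence, if $Er(X)=0$ and $|q-\tau|\le\zeta$,
$$E_{Q(\omega,r)}\rho(Y,q)=R(\omega)+E\{\omega(q-\tau)^2/2-r(q-\tau)\},\tag{S3}$$
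where $R(\omega)=E_{Q(\omega,0)}\rho(Y,\tau)$ is affine in $\omega$. By convexity, a stationary point with $|q-\tau|<\zeta$ is a global minimizer. For the laws (8), this gives $L_1=R(1)-\gamma^2/(2s)$ and $D=L_1-\gamma^2/2$.

Put $c=\zeta/2$ and fix $0<\omega\le\zeta/2$. Define
$$P^0=Q(\omega,0),\qquad P^{\mathrm h}_S=Q(\omega,\zeta\chi_S/2),\qquad P^{\mathrm r}_S=Q(\omega',r'),$$
where $\omega'=(1-c\omega)/(1-c)$ and $r'=\gamma\bar x_S/(1-c)$. Since $\zeta<1/4$, we have $1\le\omega'\le8/7$ and $|r'|\le\zeta/14$. All masses are therefore nonnegative, and $P_S=cP^{\mathrm h}_S+(1-c)P^{\mathrm r}_S$. By (S3),
$$cD(P^0)+(1-c)D(P^{\mathrm r}_S)=R(1)-\frac{\gamma^2}{2s(1-c\omega)}\ge L_1-\frac\delta2,\tag{S4}$$
once $\omega$ is chosen small enough.

The law $P_t=(1-t)P^{\mathrm h}_S+tP^{\mathrm r}_S$ has density $\omega_t=(1-t)\omega+t\omega'\ge\omega$ on the middle interval. By (S3), its main-effect fit is $\tau+tr'/\omega_t$, which is within $\zeta/2$ of $\tau$. Thus $P^0$ and every $P_t$ belong to $\mathcal R(\omega)$.

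*The expansion implies (4) up to $o(1)$.* Let $J=\lceil\sqrt n\rceil$ and $t_j=(1-c)(j/J)^2$. By data processing from the mixture indicator, the chi-square divergence of one observation under $P_{t_{j-1}}$ from one under $P_{t_j}$ is at most
$$\frac{(t_j-t_{j-1})^2}{t_j(1-t_j)}\le\frac4{cn}.$$
By the Cauchy–Schwarz inequality, a sample event of probability $v$ under $P_{t_j}$ has probability at most $\mathrm e^{2/c}\sqrt v$ under $P_{t_{j-1}}$. Both expansions (7) therefore hold under $P_{t_{j-1}}$. Subtracting them gives
$$U_{n,j}=\sqrt n\,\tilde E\big(\varphi_{P_{t_j}}-\varphi_{P_{t_{j-1}}}\big)=o_p(1)$$
under that law, uniformly in $j$ and $S$.

Because $P_{t_{j-1}}\le P_{t_j}/c$, the variances of $U_{n,j}$ are uniformly bounded. Convergence in probability and Chebyshev's inequality then bound their means. Their second moments are thus bounded, and uniform integrability gives $EU_{n,j}\to0$ uniformly.

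By (2), $EU_{n,j}=\sqrt n\,\bar\Lambda e_j$ in the notation of Lemma S1. Hence $\sum_j|e_j|=o(1)$, and that lemma gives (4) up to $o(1)$. Together with (S4) and $V(P_S)\le L_1-\delta$, this yields
$$V(P^{\mathrm h}_S)\le D(P^0)-\delta/(2c)+o(1),\qquad V(P^0)\ge D(P^0),\tag{S5}$$
uniformly in $S$.

*The test.* Given $(X_i,W_i)$, draw a fair treatment indicator $T_i$ and an outcome from $Q(\omega,\zeta W_i)$. The resulting law is $P^0$ under the null hypothesis and $P^{\mathrm h}_S$ under the alternative. The mean of $Y$ is the same under both. Reject when
$$\hat\mu<E_{P^0}Y+\bar\Lambda\{D(P^0)-\delta/(4c)\}.$$
By (7), $\hat\mu=E_PY+\bar\Lambda V(P)+o_p(1)$ uniformly over $\mathcal R(\omega)$. By (S5), both error probabilities tend to zero.

### I.6 Proof of Proposition 3

The hinge loss is convex and 1-Lipschitz, so the first claim follows as in Section I.2.

Put $p_0=\operatorname{expit}(-\sigma)$. The success probability is $p_0$ at $(-1,-1)$, $1-c$ at $(1,1)$, and $1-p_0$ at the other two points. The true quantile $q^*$ is $0$ at $(-1,-1)$ and $1$ elsewhere. Thus
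$$D=\{\tau p_0+2(1-\tau)p_0+(1-\tau)c\}/4.$$

The pair $\bar q\equiv1$ and $g(z)=-(1-\tau-p_0)z_1z_2$ satisfies (5), which is sufficient for optimality. This proves (i), and gives
$$L_1-D=(1-\tau-p_0)/4,\qquad\vartheta=c(1-\tau)/(1-\tau-p_0).$$

The function $1+(z_1+z_2)/2$ has coefficient norm 2. It agrees with $q^*$ except at $(1,1)$, where it equals 2. Its hinge risk is therefore $D+c(1-\tau)/4$, which proves (ii). Part (iii) follows from $p_0\to0$ and $c/p_0\to0$.

### I.7 Proof of Theorem 4

For success probability $p$ and $u\in[0,1]$, the conditional check risk is
$$\tau p-\{p-(1-\tau)\}u.\tag{S6}$$

*Lower bound.* Choose an odd integer $s\in[2\kappa+2,2\kappa+4]$ and put $k=s-1$. Then $s\le\sqrt d$ and $d\ge36$, so $12d^\kappa(s/d)^s\le12/d<1$.

Let $K(1\mid z)=p(z)=\operatorname{expit}(-\log\Lambda+\sigma\bar z)$, where $\bar z$ is the average of the coordinates. Every $P_S$ belongs to $\mathcal L_\sigma$. Assumption 1 holds with $a=0$, $b=1$ and $c=\operatorname{expit}(-\log\Lambda-\sigma)$. The true quantile is $q^*(z)=1\{\bar z>0\}$.

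We have $|\bar z|\ge1/s$, and the derivative of expit is at least $c/2$ on the relevant range. Hence $|p(z)-(1-\tau)|\ge c\sigma/(2s)$.

Let $\gamma=c\min(\sigma/2,1-\tau)/s$ and $G(z)=\pm\gamma\prod_jz_j$, with the sign chosen so that $E(Gq^*)\ge0$. This function is admissible, and $|G|\le|p-(1-\tau)|$. By (S6), $q^*$ attains the minimum defining $\Phi(G)$. Therefore
$$\Phi(G)-D=\gamma\,2^{-s}\Big|\sum_{i=0}^{(s-1)/2}(-1)^i\binom si\Big|=\gamma\,2^{-s}\binom{s-1}{(s-1)/2}\ge\frac{\gamma}{\sqrt{8s}}.$$
By (S1), some $S$ has $V(P_S)-D+\epsilon\ge\gamma/\sqrt{8s}$. As $s\le6\kappa$, the lower bound follows.

*Upper bound.* We use the following approximation result.

**Lemma S5.** *For $P\in\mathcal L_\sigma$ and $1\le j\le d$, there is $q\in\mathcal H_{2j}$ with $\|q\|_2\le2$ and*
$$E_P\rho(Y,q)-D(P)\le C\sigma j^{-3/2}+2^{-j}.$$

**Proof.** Order the covariates so that $|\alpha_1|\ge|\alpha_2|\ge\cdots$. Put
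$$U=\log\Lambda+\alpha_0+\alpha^{\mathrm T}X,\qquad v^2=\sum_{i>j}\alpha_i^2\le\sigma|\alpha_j|\le\sigma^2/j.$$
A true quantile is $q^*=1\{U>0\}$, and $|p(X)-(1-\tau)|\le|U|/4$. If $v=0$, take $q=q^*$. Otherwise write $U=U_0+vU_1$, where $U_1=\sum_{i>j}\alpha_iX_i/v$, and put $w=6v/\sqrt j$.

First, every interval $I$ of length $w$ satisfies
$$\Pr(U\in I)\le C/\sqrt j.\tag{S7}$$
If $|\alpha_j|\ge w$, condition on $U_1$. By Erdős (1945), a sum of $j$ independent signs with coefficients at least $w$ in magnitude lies in any open interval of length $2w$ with probability at most $2^{-j}\binom j{\lfloor j/2\rfloor}$. This gives (S7). If $|\alpha_j|<w$, condition on $U_0$. The Berry–Esseen theorem bounds the probability by $w/v+C\sum_{i>j}|\alpha_i|^3/v^3\le Cw/v$, which again gives (S7).

Next, let $F$ be the distribution function with density proportional to $\{\sin(t/4)/t\}^4$. Its tails give $|F(t)-1(t>0)|\le C(1+|t|)^{-3}$. Its characteristic function vanishes outside $[-1,1]$, so Fourier inversion gives $|F^{(i)}|\le1$ for all $i\ge1$.

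Put $q_0=F(U/w)\in[0,1]$. Apply (S6), and then sum (S7) over consecutive intervals of length $w$. This gives
$$E_P\rho(Y,q_0)-D(P)\le Cw\,E(1+|U|/w)^{-2}\le Cw/\sqrt j\le C\sigma j^{-3/2}.$$

Finally, $q_0=F(U_0/w+U_1\sqrt j/6)$. Let $q$ be its Taylor polynomial of degree $j-1$ in $U_1$ about zero. The coefficients depend only on the first $j$ covariates, so $q\in\mathcal H_{2j}$. Khintchine's inequality gives $EU_1^{2j}\le(2j-1)!!\le j^j$. Hence
$$\|q-q_0\|_2\le\frac{(\sqrt j/6)^j\,j^{j/2}}{j!}\le(\mathrm e/6)^j\le2^{-j}.$$
Thus $\|q\|_2\le2$, and the result follows because $\rho$ is 1-Lipschitz. $\square$

For $\kappa$ above a sufficiently large absolute constant, take
$$j=\lfloor(\kappa-5)/8\rfloor,\qquad k=2j,\qquad B=2\sqrt{m_k},\qquad\epsilon=1/d.$$
By Parseval's identity, the function in Lemma S5 is feasible for $L_{k,B}$. By Proposition 2, the cost is at most $Cm_k^4d^4\le Cd^{8j+4}$. This is at most $d^\kappa$, because $d\ge36\kappa^2$ is large. The excess plus the accuracy is at most
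$$C\sigma j^{-3/2}+2^{-j}+1/d\le C_2\kappa^{-3/2}.$$
For the remaining bounded range of $\kappa$, the constant loss $\psi\equiv1$ needs no queries and has excess at most one. Enlarging $C_2$ completes the proof.
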